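# Critical entropy exponents for estimating the error distribution in nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider regression with an arbitrary unknown covariate distribution, and with errors that are conditionally centered, have bounded conditional variance, and may depend on the covariate. The regression function lies in a given bounded, symmetric, convex class with uniform entropy $O(t^{-p})$. Suppose the conditional error densities are uniformly Hölder of order $\alpha$. We show that the error distribution function at a given point can be estimated at the rate $n^{-1/2}$ if $p<\min\{2\alpha,\,8\alpha/(4\alpha+1)\}$. The estimator has the efficient influence function if the class also spans a dense subspace of $L_2$. For every exponent above this bound there is a class over which no estimator is uniformly $n^{1/2}$-consistent. In particular, the Donsker range $p<2$ is not sufficient for any $\alpha$. For linear functionals satisfying two Hölder conditions of order $\alpha\le1$, the critical exponent is $2\alpha$.

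*Key words and Phrases.* I.i.d. representation, uniform entropy, balancing weights, undersmoothing, K-convexity, minimax lower bound.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with $Y=r(X)+\varepsilon$ and $E(\varepsilon\mid X)=0$. In the terminology of Müller, Schick and Wefelmeyer (2004), cited below as MSW, this is the nonparametric type II model. Our target is $E[h(\varepsilon)]$ for a given function $h$, above all the value $G(z)$ of the error distribution function. Write $M$ for the law of $X$, set $\mu(x,v)=E(h(\varepsilon-v)\mid X=x)$, and let $\mu'$ be the derivative in $v$. We ask how large the class of regression functions may be if some estimator is to satisfy

$$\hat H=\frac1n\sum_{i=1}^n\big(h(\varepsilon_i)+\mu'(X_i,0)\varepsilon_i\big)+o_p(n^{-1/2}).\tag{1.1}$$

MSW show, under regularity conditions on the error law, that this is the representation of an efficient estimator.

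Theorem 1 of MSW proves (1.1) for a residual-based empirical estimator. There $X$ is one-dimensional with a positive density, $h$ has no jumps, $\mu(x,\cdot)$ has smoothness $1+\alpha$ at zero, and $r$ has Hölder smoothness $s>\max\{3/2,(1+\alpha)/(2\alpha)\}$. Their Theorem 2 adapts the method of Akritas and Van Keilegom (2001) to indicators. It needs a bracketing entropy exponent of at most one, and (1.1) then follows under further conditions on the regression estimator. For errors independent of a $d$-dimensional covariate, Müller, Schick and Wefelmeyer (2009) treat the distribution function when $s>3d/2$. See Neumeyer and Van Keilegom (2010) for location-scale models.

General debiasing methods weaken such conditions for smooth functionals. Cross-fitted one-step estimators (Chernozhukov et al., 2018) use a rate for estimating $\mu'(\cdot,0)$, but here this function is only bounded and measurable. Hirshberg and Wager (2021) dispense with such a rate for linear functionals of a regression function in a Donsker class, and Gu, Yin, Cai and Fan (2026) do so for black-box classes. One might expect a Donsker condition to suffice for $G(z)$ as well, at least for smooth error densities. We show that it does not, and we find the exponent that does.

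Throughout, $M$ is arbitrary, the conditional variance of $\varepsilon$ is bounded, and $r$ lies in a bounded, symmetric, convex class $\mathcal R$ with uniform entropy $O(t^{-p})$. For (1.1) we also need the span of $\mathcal R$ to be dense in $L_2(M)$. A Hölder ball on $[0,1]^d$ has $p=d/s$, and a ball of functions of bounded variation on the line has $p=1$.

Theorem 1 gives (1.1) for $p<2\alpha$, under two Hölder conditions of order $\alpha\le 1$ on $h$ and $\mu$. For Hölder balls this means $s>d/(2\alpha)$. A variant contains the setting of Theorem 1 of MSW. For smooth $h$ the result is close to that of Hirshberg and Wager (2021); the interest lies in rough $h$.

Our main result is Theorem 2. If the conditional error densities $f(x,\cdot)$ are uniformly Hölder of order $\alpha>0$, it gives (1.1) for $G(z)$ whenever

$$p<p_*(\alpha)=\min\Big\{2\alpha,\ \frac{8\alpha}{4\alpha+1}\Big\}.$$

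No continuity of $f$ in $x$ is assumed. The two branches meet at $\alpha=3/4$, and Lipschitz densities have $p_*=8/5$.

Both exponents are sharp. By Theorem 3, uniform $n^{1/2}$-consistency fails for $G(0)$ and for $E|\varepsilon|$ over *every* such class whose entropy exponent exceeds $2\alpha$. Theorem 4 shows that the second branch is attained by periodic Barron classes, defined by $\sum_k(1+|k|)^s|\hat r(k)|\le C$ for the Fourier coefficients of $r$. These classes are Donsker in every dimension $d$. Yet for $\alpha\ge3/4$, efficient estimation of $G(0)$ is possible if $d<8\alpha s$, while for $d>8\alpha s$ no estimator is uniformly $n^{1/2}$-consistent, even with a known uniform design.

The difficulty is that $\mu'(x,0)=f(x,z)$ is a density value. At resolution $\delta$ it is observed with variance $1/\delta$. We treat the coarse resolutions with balancing weights, as in Hirshberg and Wager (2021). Each finer resolution gets its own second-order U-statistic, in the spirit of Robins, Li, Tchetgen and van der Vaart (2008). A general convex class need not be well approximated by linear spaces of the required dimension. We therefore construct a linear smoother that leaves a remainder of small Gaussian width, and estimate that remainder nonlinearly.

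The results have the following limits. The boundary cases are left open, and $z$ is fixed. For $\alpha>3/4$, sharpness refers to the least favorable class with given entropy, and particular classes may allow more. The estimators differ from the one in MSW and are not designed for computation.

## 2. Preliminary estimators for convex regression classes

The covariate takes values in an arbitrary measurable space. Let $B,K\ge1$ be constants. Write $D(t)$ for the logarithm of the largest cardinality of a subset of $\mathcal R$ that is $t$-separated in $L_2(Q)$ for some finitely supported probability measure $Q$.

**Assumption A1.** The class $\mathcal R$ is convex and symmetric and consists of measurable functions bounded by $B$. Its members are pointwise limits of sequences from a countable subclass.

**Assumption A2.** For some $p\in(0,2)$ we have $D(t)\le Kt^{-p}$, $t>0$.

**Assumption A3.** We have $r\in\mathcal R$ and $E(\varepsilon^2\mid X)\le K$.

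The *model* consists of all laws $P$ of $(X,Y)$ that satisfy the assumptions in force, with fixed constants. The letter $C$ denotes constants that depend only on the model. Stochastic orders are uniform over the model, except in (1.1) and its final derivation. An estimator is *uniformly $n^{1/2}$-consistent* if its error is $O_p(n^{-1/2})$ in this sense. We call a term *negligible* if it is $O_p(n^{-1/2-c})$ for some $c>0$.

Discarding at most three observations, split the sample into four blocks of size $m$. Let $\mathbb P_k$ be the empirical measure of block $k$, and $\mathbb P$ that of a generic block. Write $\|\cdot\|$ for the norm of $L_2(M)$, and put

$$\rho_0=m^{-1/(2+p)},\qquad \rho=\rho_0\log m .$$

Assumptions A1 to A3 hold in this and the next two sections. Nets are chosen greedily from the countable subclass, which makes them measurable. The first lemma is a version of the local maximal inequality of van der Vaart and Wellner (2011).

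**Lemma 1.** *Let $V$ be a function of $(X,Y)$ with $E(V^2\mid X)\le\sigma^2$. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$ and $|\phi|\le\sigma$. Then, for $t\ge\rho_0$,*

$$E\sup_{g\in2\mathcal R,\ \|g\|\le t}|(\mathbb P-P)\phi(Vg)|\le C\sigma m^{-1/2}t^{1-p/2}\le C\sigma t^2 .$$

**Proof.** Let $R$ be the expected supremum of the process symmetrized with random signs, and let $\Sigma$ be the supremum of $\mathbb P\phi(Vg)^2$. Symmetrization and contraction give $E\Sigma\le\sigma^2t^2+8\sigma R$.

Apply Assumption A2 to the measure with masses proportional to $V_i^2$ at $X_i$. It shows that the functions $\phi(Vg)$ have empirical entropy at most $C(\mathbb PV^2)^{p/2}u^{-p}$ at scale $u$. The inequalities of Dudley and Hölder yield

$$R\le Cm^{-1/2}\sigma^{p/2}(\sigma^2t^2+\sigma R)^{1/2-p/4}.$$

If $R\le\sigma t^2$, the assertion follows. Otherwise the display gives $R\le C\sigma\rho_0^2$, and $\rho_0^2\le m^{-1/2}t^{1-p/2}$. □

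Take $V=1$, $\phi(y)=\min\{y^2,4B^2\}/(4B)$ and $t=\lambda\rho_0$ with $\lambda\ge1$. With probability at least $1-C/\lambda$, we have $|(\mathbb P-P)g^2|\le3t^2/4$ whenever $\|g\|\le t$. Rescaling functions of larger norm, we obtain on this event

$$\|g\|\le\max\{\lambda\rho_0,\ 2(\mathbb Pg^2)^{1/2}\},\qquad g\in2\mathcal R.\tag{2.1}$$

The next lemma selects from a finite set using second moments only. The idea is due to Audibert and Catoni (2011); see also Baraud, Birgé and Sart (2017).

**Lemma 2.** *Let $F$ be finite, and let $d_f\ge0$, $f\in F$, be unknown numbers. Suppose we observe arrays $\Lambda_i(f,g)=-\Lambda_i(g,f)$, independent over $i=1,\dots,m$, such that for a known $c$,*

$$\frac1m\sum_iE\Lambda_i(f,g)=d_g-d_f,\qquad \frac1m\sum_iE\Lambda_i(f,g)^2\le c(d_f+d_g).$$

*Then there is a selection $\hat f$ with $Ed_{\hat f}\le6\min_fd_f+8c\,m^{-1}\log|F|$.*

**Proof.** The odd function $\psi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ satisfies $e^{\psi(y)}\le1+y+y^2/2$. Put

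$$\Theta(f,g)=\frac cm\sum_i\psi(\Lambda_i(f,g)/c),\qquad U(f,g)=\Theta(f,g)-\tfrac32d_g+\tfrac12d_f .$$

Then $E\exp(mU(f,g)/c)\le1$. Hence $U=\max U(f,g)$ has $EU\le2c\,m^{-1}\log|F|$.

Let $\hat f$ minimize $g\mapsto\max_f\Theta(f,g)$, and let $f_*$ minimize $d_f$. By antisymmetry,

$$\tfrac12d_{\hat f}-\tfrac32d_{f_*}-U\le\Theta(f_*,\hat f)\le\max_f\Theta(f,f_*)\le\tfrac32d_{f_*}+U .$$

Take expectations. □

Let $F$ be a $\rho_0$-net of $\mathcal R$ in $L_2(\mathbb P_1)$ with $\log|F|\le Km\rho_0^2$. By (2.1), $\min_F\|f-r\|=O_p(\rho_0)$. Apply Lemma 2 to block 2, with $\Lambda_i(f,g)=(f-g)(X_i)\,(2Y_i-(f+g)(X_i))$ and $d_f=\|f-r\|^2$. This gives an estimator $\hat r\in\mathcal R$ such that

$$\Delta=\hat r-r\in2\mathcal R,\qquad\|\Delta\|=O_p(\rho_0).\tag{2.2}$$

Write $\hat\varepsilon=Y-\hat r(X)=\varepsilon-\Delta(X)$. From now on, integrals with respect to $P$ treat $\hat r$ as fixed. Moment bounds are conditional on blocks 1 and 2, on the event $\|\Delta\|\le\rho$, whose probability tends to one.

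## 3. Constructions of estimators for linear functionals

Both of our estimators have the same form. Write $a=\mu'(\cdot,0)$. We choose

- a function $W$ of $\hat\varepsilon$, whose conditional mean $a_0(X)=E(W\mid X)$ approximates $a(X)$;
- a set $\mathcal G\subset2\mathcal R$, determined by the covariates of block 4;
- an estimator $\hat L(g)$ of $P(a_0g)$, determined by blocks 1 to 3;
- a correction term $T$.

For a vector $w$ of weights on block 4, let

$$\Gamma(w)=\sup_{g\in\mathcal G}|\mathbb P_4(wg)-\hat L(g)| .$$

Let $\hat w$ minimize the strictly convex function $\mathbb P_4w^2+m(\log m)^2\,\Gamma(w)^2$, and set

$$\hat H_1=\mathbb P_4\big(h(\hat\varepsilon)+\hat w\hat\varepsilon\big)-T .$$

The estimator $\hat H$ is the average of $\hat H_1$ over the four cyclic permutations of the blocks.

**Lemma 3.** *Suppose $E[h(\varepsilon)^2]$, $|a|$ and $|a_0|$ are bounded by $C$, $\|a_0-a\|=o_p(1)$, and the following hold.*

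*(i) $P(h(\hat\varepsilon)-h(\varepsilon))^2=o_p(1)$, and $P(h(\hat\varepsilon)-h(\varepsilon))-\hat L(\Delta)-T$ is negligible.*

*(ii) There is $w$ with $\max_i|w_i-a_0(X_i)|=o(1)$ and $\Gamma(w)$ negligible.*

*(iii) With probability tending to one, $\mathcal G$ contains $\Delta$ and $(\rho/B)\mathcal R$. Over the latter set, $\sup|\hat L(g)-P(a_0g)|=o_p(\rho)$.*

*Then $\hat H$ is uniformly $n^{1/2}$-consistent. It satisfies (1.1) if the span of $\mathcal R$ is dense in $L_2(M)$.*

**Proof.** Comparing $\hat w$ with the vector in (ii) gives $\Gamma(\hat w)=o_p(m^{-1/2})$ and

$$\mathbb P_4\hat w^2\le\|a\|^2+o_p(1).\tag{3.1}$$

By (iii) and rescaling,

$$\sup_{g\in\mathcal R}|\mathbb P_4(\hat wg)-P(ag)|=o_p(1).\tag{3.2}$$

By (i), Chebyshev's inequality and $|\mathbb P_4(\hat w\Delta)-\hat L(\Delta)|\le\Gamma(\hat w)$,

$$\hat H_1=\mathbb P_4\big(h(\varepsilon)+\hat w\varepsilon\big)+o_p(m^{-1/2}).\tag{3.3}$$

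The weights do not depend on the responses in block 4. Hence (3.1) and (3.3) give uniform $n^{1/2}$-consistency.

Now fix $P$, and let $g$ be in the span of $\mathcal R$. By (3.2), $\mathbb P_4((\hat w-a)g)=o_p(1)$. Therefore

$$\mathbb P_4(\hat w-a)^2=\mathbb P_4\hat w^2-\mathbb P_4a^2-2\mathbb P_4((\hat w-a)a)\le4\|a\|\,\|a-g\|+o_p(1).$$

If the span is dense, the left side is $o_p(1)$. A conditional variance calculation then gives $\mathbb P_4((\hat w-a)\varepsilon)=o_p(m^{-1/2})$. Averaging (3.3) over the permutations yields (1.1). □

**Assumption B.** We have $E[h(\varepsilon)^2]\le K$. For some $\alpha\in(0,1]$, almost surely and for all $|v|,|w|\le2B+1$,

$$E\big((h(\varepsilon-v)-h(\varepsilon-w))^2\mid X\big)\le K|v-w|^{2\alpha},\qquad|\mu'(X,v)-\mu'(X,w)|\le K|v-w|^\alpha .$$

For example, $h(y)=|y|$ satisfies this assumption, for large $K$, if the conditional error distribution functions are uniformly Hölder of order $\alpha$.

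Put $\delta=\rho$ and $\sigma^2=K\delta^{2\alpha-2}$, and let $\phi$ denote truncation to $[-\sigma,\sigma]$. We take $T=0$ and

$$W=\frac{h(\hat\varepsilon-\delta)-h(\hat\varepsilon)}\delta,\qquad\mathcal G=\{g\in2\mathcal R:\mathbb P_4g^2\le\rho^2\},\qquad\hat L(g)=\mathbb P_3\phi(Wg).$$

**Theorem 1.** *Suppose Assumptions A1 to A3 and B hold with $p<2\alpha$. Then $\hat H$ is uniformly $n^{1/2}$-consistent for $E[h(\varepsilon)]$. It satisfies (1.1) if the span of $\mathcal R$ is dense in $L_2(M)$.*

**Proof.** We use only that $\rho\le\delta\le1$ and that $\rho\delta^\alpha$ is negligible. For $\delta=\rho$ the latter is equivalent to $p<2\alpha$.

Since $|\mu(X,1)-\mu(X,0)|\le K^{1/2}$, the function $a$ is bounded. Assumption B also gives

$$\begin{gathered}
E(W^2\mid X)\le\sigma^2,\qquad|a_0-a|\le C(|\Delta|+\delta)^\alpha,\qquad P(h(\hat\varepsilon)-h(\varepsilon))^2\le C\rho^{2\alpha},\\
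|\mu(\cdot,\Delta)-\mu(\cdot,0)-a_0\Delta|\le C|\Delta|(|\Delta|+\delta)^\alpha .
\end{gathered}\tag{3.4}$$

The last bound has integral at most $C\rho\delta^\alpha$.

By (2.1) and (2.2), with probability tending to one, $\Delta\in\mathcal G\subset\mathcal G^*=\{g\in2\mathcal R:\|g\|\le2\rho\}$. Since $|y-\phi(y)|\le y^2/\sigma$, truncation changes $P(Wg)$ by at most $\sigma\|g\|^2$. Lemma 1, applied to $W$ and to $a_0$, therefore gives

$$E\sup_{g\in\mathcal G^*}\Big(|\hat L(g)-P(a_0g)|+|(\mathbb P_4-P)(a_0g)|\Big)\le C\sigma\rho^2\le C\rho\delta^\alpha .$$

This proves (i) and (iii) of Lemma 3, and also (ii) with $w_i=a_0(X_i)$. □

**Remark 1.** The radius of the class need not be known. Consider models with classes $k\mathcal R$ and increasing constants $K_k$. Relations (3.1) to (3.3) are uniform over each of them, so they persist if $k=k_n\to\infty$ slowly enough. The resulting estimator satisfies (1.1), given a dense span, at every law that belongs to all but finitely many of these models. The same applies to Theorem 2.

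**Remark 2.** Assumption C1 of MSW has the exponent $1+\alpha$ in place of $2\alpha$. On the other hand, it concerns only small shifts, and it expands $\mu$ only at zero. Their setting is covered as follows.

Let $\mathcal R$ be a Hölder ball of order $s$ on $[0,1]$, and let $M$ have a density bounded away from zero. The Gagliardo–Nirenberg inequality gives $\|\Delta\|_\infty\le C\|\Delta\|^{2s/(2s+1)}$. Take $\delta=\rho^{2s/(2s+1)}$. Then $\|\Delta\|_\infty\le\delta$ with probability tending to one. On this event their Assumption C1 implies (3.4), after $K$ is enlarged, and it also bounds $a$.

Now $\rho\delta^\alpha$ is negligible if $4\alpha s^2>2s+1$. With Remark 1, this condition gives (1.1) under their Assumptions A1, C1, B2 and B3. It is strictly weaker than theirs, since it already holds at $s=(1+\alpha)/(2\alpha)$. For $\alpha=1$ it reads $s>(1+\sqrt5)/4$, in place of $s>3/2$.

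## 4. Constructions of estimators for the distribution function

Fix $z$ and let $h=1_{(-\infty,z]}$.

**Assumption C.** Given $X=x$, the error has a density $f(x,\cdot)$ whose Hölder norm of order $\alpha>0$ on $\mathbb R$, including the supremum norm, is at most $K$.

Then $a(x)=f(x,z)$. We need three lemmas.

Recall that a set of points is *$t$-shattered* by a class if there are levels at these points such that, for every subset, some member of the class exceeds the levels by at least $t$ on the subset and is at most the levels off it. Let $\operatorname{fat}(t)$ be the largest size of such a set. The Varshamov–Gilbert bound gives $\operatorname{fat}(t)\le CD(t/2)$.

By Alon, Ben-David, Cesa-Bianchi and Haussler (1997), a class bounded by one has on any $m$ points a $t$-net in the maximum norm, $0<t<1$, of logarithmic size at most

$$C(1+\operatorname{fat}(ct))\log^2(em/t),\tag{4.1}$$

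where $c>0$ is an absolute constant. We combine this with the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Lemma 4.** *Let $\mathcal F$ be $2\mathcal R$ or $\{|g|:g\in2\mathcal R\}$. Let $|V|\le1/\delta$ and $E(|V|\mid X)\le1$, where $1/m\le\delta\le1$. Then, with $\eta=1/\log m$,*

$$E\sup_{g\in\mathcal F}\big\{|(\mathbb P-P)(Vg)|-\eta P|g|\big\}\le C(m\delta)^{-1/(p\vee1)}\log^6m .$$

**Proof.** We may rescale so that $|g|\le1$. Since $0\in\mathcal F$, we may treat the two signs of $V$ separately. Put $y=Vg$ and $\phi(y)=y+\eta|y|/2$. Then

$$(\mathbb P-P)y-\eta P|g|\le(\mathbb P-P)\phi(y)-\tfrac\eta2(\mathbb P+P)|y| .$$

Introduce an independent copy of the block. The last term is then invariant under exchanging observations with their copies. With random signs $e_i$, the expected supremum is therefore at most

$$\frac2m\,E\sup_g\sum_i\big(e_i\phi(y_i)-\tfrac\eta2|y_i|\big).\tag{4.2}$$

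Condition on the block. Choose $J$ with $2^J\le(m\delta)^{1/(p\vee1)}<2^{J+1}$. For $0\le j\le J$, let $\pi_jg$ approximate $g$ on the block within $\eta2^{-j}/8$, using the nets of (4.1). Assign each point to the first $j$, if any, for which $|\pi_jg|\ge2^{-j}$ at that point. Let $g_j$ equal $\pi_jg$ at the points assigned to $j$, and zero elsewhere.

Then $|g_j|\le3\cdot2^{-j}$, and $|g-g_j|\le\eta|g_j|/8$ at the points assigned to $j$. At unassigned points $|g|\le2^{1-J}$, so these contribute at most $C2^{-J}$ to (4.2). Each summand of (4.2) is 2-Lipschitz in $y_i$. Hence the assigned points contribute to the sum at most

$$\sum_{j\le J}\sum_i\big(e_i\phi(y_{ij})-\tfrac\eta4|y_{ij}|\big),\qquad y_{ij}=V_ig_j(X_i).$$

Since $g_j$ is determined by $\pi_0g,\dots,\pi_jg$, it has at most $\exp(C2^{jp}\log^4m)$ possible values. For each value, the inner sum has moment generating function at most one at the argument $2\eta\delta2^j/27$. Its expected maximum is thus at most $C\delta^{-1}2^{j(p-1)}\log^5m$. Sum over $j$ and divide by $m$. □

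Next we construct the smoother. Give $\mathbb R^m$ the inner product $\langle u,v\rangle=m^{-1}\sum u_iv_i$, with norm $|\cdot|$, and let $Z$ be a standard Gaussian vector of this Euclidean space. For given points $x_1,\dots,x_m$, let $\mathcal K$ be the closure of the set of vectors $(g(x_i))_i$, $g\in2\mathcal R$.

We use the K-convexity inequality (Pisier, 1989, Theorem 2.5). It states that if $LZ$ is the projection of an $\mathbb R^m$-valued function $F(Z)$ onto the first Wiener chaos, then, for every norm $\|\cdot\|_*$ on $\mathbb R^m$,

$$E\|LZ\|_*^2\le C(\log m)^2E\|F(Z)\|_*^2 .\tag{4.3}$$

It extends to seminorms by passing to a quotient. The following lemma is a variant of known bounds on Gaussian approximation numbers; see Pisier (1989, Chapter 9) and Li and Linde (1999).

**Lemma 5.** *For $N\ge1$ there is a symmetric matrix $S$ with $0\le S\le I$, $\operatorname{tr}S\le CN$, and*

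$$E\sup_{y\in\mathcal K}\langle Z,(I-S)y\rangle\le CN^{1/2-1/p}\log m .$$

**Proof.** Put $\lambda=N^{1/2+1/p}$, and let $\pi$ be the metric projection onto $\lambda\mathcal K$. It is 1-Lipschitz, and it is the gradient of the convex function

$$\Phi(u)=\sup_{y\in\lambda\mathcal K}\big(\langle u,y\rangle-|y|^2/2\big).$$

Let $S$ be the expected Jacobian of $\pi$ at $Z$. Then $S$ is symmetric and $0\le S\le I$. By Gaussian integration by parts, $\operatorname{tr}S=E\langle Z,\pi(Z)\rangle$, and $SZ$ is the first chaos component of $\pi(Z)$.

Let $\Psi=\sup\{\langle Z,y\rangle:y\in\lambda\mathcal K,\ |y|^2\le N\}$. Dudley's bound gives $E\Psi\le C\lambda(N^{-1/p})^{1-p/2}=CN$, and Gaussian concentration gives $E\Psi^4\le CN^4$. By rescaling, $\langle Z,y\rangle\le\Psi\max\{1,N^{-1/2}|y|\}$ on $\lambda\mathcal K$. Hence $\Phi(Z)\le\Psi+\Psi^2/(2N)$, and $E\Phi(Z)^2\le CN^2$.

Set $\|u\|_*=\sup_{y\in\mathcal K}\langle u,y\rangle$. The variational inequality for the projection gives

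$$0\le\lambda\|Z-\pi(Z)\|_*=\langle Z-\pi(Z),\pi(Z)\rangle=\Phi(Z)-|\pi(Z)|^2/2 .$$

It follows that $\langle Z,\pi(Z)\rangle\le2\Phi(Z)$, which bounds the trace. It also follows that $E\|Z-\pi(Z)\|_*^2\le CN^2/\lambda^2$. Now apply (4.3) to $F(Z)=Z-\pi(Z)$. □

The third lemma estimates $P(V\Delta)$ when $V$ has a small conditional mean and a large conditional variance. Put

$$\rho_N^2=m^{-1/2}N^{1/2-1/p}\log m .$$

For $N\ge m\rho_0^2$ we have $\rho_N\le\rho$.

**Lemma 6.** *Let $V$ be a known function of $\hat\varepsilon$ with $|E(V\mid X)|\le b$ and $E(V^2\mid X)\le\sigma^2$. For $N\ge m\rho_0^2$ there is a statistic $T_V$, based on $\hat r$ and block 4, such that*

$$E|T_V-P(V\Delta)|\le C\Big(\frac{\sigma N^{1/2}}m+\frac{\sigma\rho+b}{m^{1/2}}+b\rho\Big(\frac Nm\Big)^{1/2}+b\rho_N\Big).$$

**Proof.** Condition on the covariates of block 4, and regard all functions as vectors. Write $V=\bar V+\xi$, with $\bar V$ the conditional mean. Take $S$ from Lemma 5 and put $A=I-S$. We estimate $\langle\bar V,S\Delta\rangle$ and $\langle\bar V,A\Delta\rangle$ separately.

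Let $S^0$ be $S$ with its diagonal replaced by zero. Its operator norm is at most one, and the sum of its squared entries is at most $\operatorname{tr}S$. Define

$$T'=-\langle V,S^0\hat\varepsilon\rangle=\langle\bar V,S^0\Delta\rangle+\langle\xi,S^0\Delta\rangle-\langle S^0\bar V,\varepsilon\rangle-\langle\xi,S^0\varepsilon\rangle .$$

The last three terms have second moments at most $\sigma^2|\Delta|^2/m$, $Kb^2/m$ and $C\sigma^2N/m^2$. For the last of these we used that the diagonal vanishes. By the Cauchy–Schwarz inequality,

$$|\langle\bar V,(S-S^0)\Delta\rangle|\le b|\Delta|\Big(\frac1m\sum_iS_{ii}^2\Big)^{1/2}\le Cb|\Delta|(N/m)^{1/2}.$$

For the second part, let $F\subset\mathcal K$ be a maximal $\rho_N$-separated set for the seminorm $|A\cdot|$. Sudakov's inequality and Lemma 5 give $\log|F|\le Cm\rho_N^2$. Draw independent fair coins $\beta_i\in\{0,1\}$. The variables $\tilde Y_i=-2\beta_i\hat\varepsilon_i$ are independent, with means $\Delta_i$ and bounded second moments. Apply Lemma 2 with

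$$\Lambda_i(f,g)=(A^2(f-g))_i\,(2\tilde Y_i-f_i-g_i),\qquad d_f=|A(f-\Delta)|^2 .$$

Its first condition is an identity, and the second follows from $|A^2(f-g)|^2\le2(d_f+d_g)$. Thus $\hat u=A\hat f$ satisfies $E|\hat u-A\Delta|^2\le C\rho_N^2$.

Put $T''=\langle2(1-\beta)V,\hat u\rangle$. Then

$$T''-\langle\bar V,A\Delta\rangle=\langle2(1-\beta)\xi,\hat u\rangle+\langle2(1-\beta)\bar V,\hat u-A\Delta\rangle+\langle(1-2\beta)\bar V,A\Delta\rangle .$$

Given the coins, $\hat u$ uses only the responses with $\beta_i=1$. So the first term has second moment at most $C\sigma^2(|\Delta|^2+\rho_N^2)/m$. The second has absolute mean at most $Cb\rho_N$. The third has second moment at most $b^2|\Delta|^2/m$, because $A\Delta$ does not depend on the coins.

Let $T_V$ be the average of $T'+T''$ over the coins. Finally, integrate over the covariates. We have $E|\Delta|^2\le\rho^2$, and $\langle\bar V,\Delta\rangle$ has mean $P(V\Delta)$ and variance at most $b^2\rho^2/m$. The bound follows. □

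We can now define the estimator. Suppose $p<p_*(\alpha)$, and set

$$\delta_0=m^{(p\vee1)/2-1+\theta},\qquad\delta_j=2^{-j}\delta_0 .$$

The inequality $p<8\alpha/(4\alpha+1)$ is equivalent to $\alpha(1-p/2)>p/8$. We can therefore fix $\theta\in(0,1/4)$ so small that

$$\delta_0\le\rho\quad\text{if }p\le1,\qquad\delta_0^\alpha\le m^{-p/8-\theta}\quad\text{if }p>1 .\tag{4.4}$$

Let $J\ge0$ be the first index with $\delta_J\le\rho$. Then $J=O(\log m)$.

Choose a bounded kernel $k$ supported by $[-1,1]$, with integral one and vanishing moments of the orders $1\le l<\alpha$. Put $W_j=\delta_j^{-1}k((\hat\varepsilon-z)/\delta_j)$. For $1\le j\le J$, let $T_j$ be the statistic of Lemma 6 for $V=W_j-W_{j-1}$ and $N=m^{1-\theta}\delta_j$. Define $\hat G(z)$ as the estimator $\hat H$ of Section 3 with

$$W=W_0,\qquad\mathcal G=2\mathcal R,\qquad\hat L(g)=\mathbb P_3(W_0g),\qquad T=\sum_{j=1}^JT_j .$$

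**Theorem 2.** *Suppose Assumptions A1 to A3 and C hold with $p<\min\{2\alpha,8\alpha/(4\alpha+1)\}$. Then $\hat G(z)$ is uniformly $n^{1/2}$-consistent for $G(z)$. If the span of $\mathcal R$ is dense in $L_2(M)$, then*

$$\hat G(z)=\frac1n\sum_{i=1}^n\big(1(\varepsilon_i\le z)+f(X_i,z)\varepsilon_i\big)+o_p(n^{-1/2}).$$

**Proof.** We verify the conditions of Lemma 3. By Assumption C,

$$|E(W_j\mid X)-f(X,z+\Delta(X))|\le C\delta_j^\alpha,\qquad E(|W_j|\mid X)\le C,\qquad|W_j|\le C/\delta_j .\tag{4.5}$$

In particular, $a_0$ is bounded and $\|a_0-a\|=o_p(1)$.

We begin with (ii) and (iii). Apply Lemma 4 to constant multiples of $W_0$ and $a_0$, and to $V=1$ with the class of absolute values. Since $(m\delta_0)^{-1/(p\vee1)}\le m^{-1/2-\theta/2}$, there is a negligible $U\ge0$ such that, for all $g\in2\mathcal R$,

$$|\hat L(g)-P(a_0g)|+|(\mathbb P_4-P)(a_0g)|\le C\eta P|g|+U,\qquad P|g|\le2\mathbb P_4|g|+U .$$

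The first inequality and the linearity of $\hat L$ give (iii). Together the two inequalities give, for some constant $C_0$,

$$\sup_{g\in2\mathcal R}\big\{\hat L(g)-\mathbb P_4(a_0g)-C_0\eta\,\mathbb P_4|g|\big\}\le CU .$$

The expression in braces is the minimum of $\hat L(g)-\mathbb P_4(wg)$ over the cube $|w_i-a_0(X_i)|\le C_0\eta$. By the minimax theorem, a single $w$ in this cube has $\sup_g\{\hat L(g)-\mathbb P_4(wg)\}\le CU$. Since $\mathcal R$ is symmetric, $\Gamma(w)\le CU$. This proves (ii).

It remains to prove (i). We have $P(h(\hat\varepsilon)-h(\varepsilon))^2\le K\rho$. A Taylor expansion of the conditional distribution function, together with (4.5) and $\delta_J\le\rho$, gives

$$|P(h(\hat\varepsilon)-h(\varepsilon))-P(W_J\Delta)|\le C\rho^{1+(\alpha\wedge1)}.$$

This is negligible because $p<2(\alpha\wedge1)$. The difference $\hat L(\Delta)-P(W_0\Delta)$ is centered with variance at most $C\rho^2/(m\delta_0)$. It is negligible because $\delta_0\ge m^{-1/2+\theta}$.

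It thus suffices to show that $E|T_j-P((W_j-W_{j-1})\Delta)|$ is negligible, uniformly in $1\le j\le J$. By (4.4), such $j$ exist only if $p>1$. Write $\delta=\delta_j\in[\rho/2,\delta_0]$. Then $N=m^{1-\theta}\delta\ge m\rho_0^2$. By (4.5), Lemma 6 applies with $b=C\delta^\alpha$ and $\sigma^2=C/\delta$. Its bound is at most a constant times

$$m^{-1/2}\big(m^{-\theta/2}+\rho^{1/2}+\delta_0^\alpha\big)+\rho\,\delta_0^{\alpha+1/2}+\delta^\alpha\rho_N .$$

The first term is negligible. By (4.4), the second is at most $m^{-1/2-\theta/2}\rho\,m^{p/8}$, and $\rho\,m^{p/8}\to0$ since $p<2$.

For fixed $m$, the third term is proportional to a power of $\delta$. It is therefore largest at an endpoint of $[\rho/2,\delta_0]$. At $\delta=\rho/2$ it is at most $\rho^{1+\alpha}$, which is negligible. At $\delta=\delta_0$ we have $N=m^{p/2}$, so that

$$\delta_0^\alpha\rho_N\le m^{-p/8-\theta}\,m^{p/8-1/2}(\log m)^{1/2},$$

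which is negligible too. □

## 5. Lower bounds for type II models

In this section we do not impose Assumption A2. Fix a smooth, even, compactly supported density $f_0$ that is constant and positive on $[-3,3]$. Fix also a smooth odd function $q$, supported by $1\le|y|\le3$, with $\int yq(y)\,dy=1$.

The first bound uses the moment matching method of Lepski, Nemirovski and Spokoiny (1999).

**Theorem 3.** *Let $\mathcal R$ satisfy Assumption A1, and suppose $\limsup_{t\to0}t^pD(t)>0$ for some $p>2\alpha$. If $K$ is large enough, there is no uniformly $n^{1/2}$-consistent estimator*

*(a) of $G(0)$ under Assumptions A3 and C;*

*(b) of $E|\varepsilon|$ under Assumptions A3 and B, where $\alpha\le1$.*

**Proof.** Mendelson and Vershynin (2003, Theorem 1) show that a bounded class has $D(t)\le C\operatorname{fat}(ct)\log(1/t)$ for small $t$. Fix $p'\in(2\alpha,p)$. Then there are arbitrarily small $\gamma$ for which some $N=\lceil\gamma^{-p'}\rceil$ points $x_j$ are $2\gamma$-shattered.

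Half the difference of the functions belonging to a subset and its complement lies in $\mathcal R$. It has the prescribed signs and modulus at least $\gamma$ at the $x_j$. By convexity and separation, $\mathcal R$ interpolates every vector $u\in[-\gamma,\gamma]^N$ at these points.

Let $\omega$ be a smooth even density supported by $[-1/2,1/2]$. Put $\kappa=\alpha$ in case (a) and $\kappa=\alpha-1$ in case (b), and let

$$f_\gamma(y)=(1-\gamma^{\kappa+1})f_0(y)+\gamma^\kappa\omega(y/\gamma).$$

Take $X$ uniform on the $x_j$. Given $X=x_j$, let $Y$ have density $f_\gamma+u_jq$, with $u_j\in[0,\gamma]$. Then $r(x_j)=u_j$. The densities in case (a), and their distribution functions in case (b), are uniformly Hölder of order $\alpha$. So these laws belong to the model for large $K$.

The functional equals $N^{-1}\sum_j\chi(u_j)$, where $\chi(u)=\int h(y-u)(f_\gamma+uq)(y)\,dy$. On $[0,\gamma]$, the function $\chi$ is a polynomial of degree at most two with bounded coefficients, plus $\gamma^{1+\alpha}\Omega(u/\gamma)$. Here $\Omega'=\omega$ in case (a) and $\Omega''=2\omega$ in case (b).

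Since $\Omega$ is not a polynomial on $[0,1]$, the Hahn–Banach theorem gives, for each $\ell\ge2$, probability measures $\nu_\pm$ on $[0,1]$ with equal moments up to order $\ell$ and different integrals of $\Omega$. Draw the $u_j/\gamma$ independently from $\nu_+$ or from $\nu_-$. The two prior means of the functional differ by a nonzero multiple of $\gamma^{1+\alpha}$. Its prior standard deviations are $O(\gamma N^{-1/2})=o(\gamma^{1+\alpha})$.

Take $n=\lfloor N\gamma^{\theta-2}\rfloor$ with $0<\theta<\min\{1,p'-2\alpha\}$. Then $n^{1/2}\gamma^{1+\alpha}\to\infty$. With probability tending to one, each $x_j$ occurs at most $2\gamma^{\theta-2}$ times.

Consider a point that occurs $l\le2\gamma^{\theta-2}$ times. Expand the two mixture densities of its responses, divided by $f_\gamma^{\otimes l}$, into products of the variables $(q/f_\gamma)(Y_i)$. Distinct products are orthogonal, and those of degree at most $\ell$ have equal coefficients. So the squared $L_1$-distance of the two mixtures is at most

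$$\sum_{i>\ell}\binom li(C\gamma^2)^i=O(\gamma^{\theta(\ell+1)}).$$

Given the covariates, different points are independent. The total variation distance of the full mixtures is therefore $O(N\gamma^{\theta(\ell+1)/2})+o(1)$, which tends to zero for large $\ell$. A uniformly $n^{1/2}$-consistent estimator would test between these mixtures with error probabilities tending to zero, a contradiction. □

For the second branch, let $\varphi_1=1,\varphi_2,\dots$ be the real trigonometric orthonormal basis on the $d$-dimensional torus, ordered by the size of the frequency. For $\nu>0$, put

$$\mathcal W_\nu=\Big\{\sum_lc_l\varphi_l:\ \sum_ll^\nu|c_l|\le1\Big\}.$$

For $\nu=s/d$ this is the Barron class of the Introduction, up to an equivalent norm. It satisfies Assumption A1, and its span is dense in $L_2(M)$ for every $M$. Moreover,

$$D(t)\le Ct^{-2/(1+2\nu)}\log(1/t),\qquad t\le1/2.\tag{5.1}$$

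To see this, let $N=\lceil t^{-2/(1+2\nu)}\rceil$. The first $N$ terms form a bounded $N$-dimensional class, with entropy at most $CN\log(1/t)$. The terms with $l>t^{-1/\nu}$ have sum at most $\sqrt2\,t$ in modulus. The remaining terms lie in $N^{-\nu}$ times the symmetric convex hull of at most $t^{-1/\nu}$ bounded functions. By Maurey's sampling argument, their entropy is at most $CN^{-2\nu}t^{-2}\log(1/t)$.

The next proof uses a sparse prior as in Ingster (1997). Jointly sparse nuisance functions also appear in the lower bounds of Bradic, Chernozhukov, Newey and Zhu (2019). Here one of them is placed in a narrow band of the error density.

**Theorem 4.** *Let $\alpha>1/2$, $\nu<1/(8\alpha)$ and $\mathcal R=\mathcal W_\nu$. If $K$ is large enough, there is no uniformly $n^{1/2}$-consistent estimator of $G(0)$ under Assumptions A3 and C. This remains true if $M$ is known to be uniform.*

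**Proof.** Put $N=\lceil n^{1/(1+2\nu)}\rceil$ and

$$u=\tfrac12N^{-1/2-\nu},\qquad v=N^{-1/4}/\log N,\qquad\delta=N^{-(1/2+2\nu)/(2\alpha+1)} .$$

Let $c_2,\dots,c_N$ be independent, equal to each of $\pm1$ with probability $N^{-1/2}/2$, and zero otherwise. Set $g=\sum_lc_l\varphi_l$. The event

$$\tfrac12N^{1/2}\le\sum_l|c_l|\le2N^{1/2},\qquad\|g\|_\infty\le1/v$$

has probability tending to one. For the second condition, apply Hoeffding's inequality, given the support of $c$, on a grid of polynomial size, and use that the gradient of $g$ is polynomially bounded. Our prior is the law of $g$ conditioned on this event. Under it, $ug\in\mathcal W_\nu$. Also $u\|g\|_\infty=o(\delta)$, because $\alpha>1/2$.

Let $\psi$ be smooth, even, supported by $[-1,1]$, equal to one on $[-1/2,1/2]$, and have integral zero. Let $P_g$ be the law under which $X$ is uniform and $Y$ has conditional density

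$$f_0(y)+g(x)\big(uq(y)+v\delta^\alpha\psi(y/\delta)\big).$$

Its regression function is $ug$. For large $K$ and $n$ it belongs to the model, as does $P_0$.

For $|y|\le\delta/2$, the conditional distribution function of $Y$ is

$$\tfrac12+f_0(0)y+ug(x)\int_{-\infty}^0q+v\delta^\alpha g(x)y .$$

Insert $y=ug(x)$ and use $\int g\,dM=0$. This gives $G(0)=1/2+uv\delta^\alpha\sum_lc_l^2$ under $P_g$, while $G(0)=1/2$ under $P_0$. The difference, multiplied by $n^{1/2}$, is at least a positive multiple of

$$N^{1/4}\delta^\alpha/\log N=N^{(1-8\alpha\nu)/(8\alpha+4)}/\log N\to\infty .$$

We have $dP_g/dP_0=1+g(X)\xi(Y)$, where $E_0\xi^2\le C(u^2+v^2\delta^{2\alpha+1})\le C/n$. Let $c'$ be an independent copy of $c$. Under $P_0^n$, the likelihood ratio of the mixture of the $P_g^n$ has second moment

$$E\Big(1+E_0\xi^2\sum_lc_lc_l'\Big)^n .$$

Use $1+x\le e^x$, and remove the conditioning at the cost of a factor of at most four. For some $\tau\le C$, the second moment is then at most

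$$4E\exp\Big(\tau\sum_lc_lc_l'\Big)\le4\Big(1+\frac{\cosh\tau-1}N\Big)^N\le C .$$

Hence the mixture is contiguous to $P_0^n$. A uniformly $n^{1/2}$-consistent estimator would separate the two with error probabilities tending to zero, which is impossible. □

**Corollary.** *Consider estimation of $G(0)$ under Assumptions A3 and C, with $K$ large.*

*(a) For every $\alpha>0$ and $p>p_*(\alpha)$, there is a class satisfying Assumption A1 and $D(t)=O(t^{-p})$ over which no estimator is uniformly $n^{1/2}$-consistent.*

*(b) Let $\alpha\ge3/4$ and $\mathcal R=\mathcal W_{s/d}$. If $d<8\alpha s$, then $\hat G(0)$ is uniformly $n^{1/2}$-consistent and satisfies (1.1) for every $M$. If $d>8\alpha s$, no estimator is uniformly $n^{1/2}$-consistent.*

**Proof.** For $\alpha\ge3/4$ we have $p_*(\alpha)=2/(1+2\nu)$ at $\nu=1/(8\alpha)$. So (b) follows from (5.1) and Theorems 2 and 4. Taking $\nu$ slightly smaller than $1/(8\alpha)$ gives (a) in this range.

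For $\alpha<3/4$, apply Theorem 3 to a Hölder ball of order $1/p$ on $[0,1]$, whose entropy is of exact order $t^{-p}$. □
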